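\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Aut}{\mathop{\text{Aut}}}
\newcommand{\dist}{\mathop{\text{dist}}}
\newcommand{\E}{\mathcal E}
\newcommand{\done}{\hfill\rule{7pt}{7pt}\medskip}
\begin{document}
\title{\LARGE\bfseries Symmetric rendezvous search on finite graphs\\ is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two players are placed on a known finite undirected graph according to a known distribution. They must use the same randomized strategy, and they want to reach a common vertex in least expected time. Very few such games have been solved. Weber solved the game on $K_3$ by means of an infinite sequence of semidefinite certificates, and asked how far the method extends to other graphs. We show that no method extends to all of them. From any Turing machine we construct a game in which a simple coin-tossing strategy is optimal if and only if the machine runs forever. Hence no algorithm can decide whether a given strategy is optimal, or whether the rendezvous value is less than a given integer. It is also undecidable whether a common sense of orientation helps the players.
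\end{abstract}

\section{Symmetric rendezvous search on a finite graph}

We follow the formulation of Alpern (1995) and Alpern, Baston and Essegaier (1999). A \emph{game} consists of a finite connected undirected graph $G$, a group $\Gamma$ of its automorphisms, and a rational probability distribution for the players' two distinct starting vertices. This distribution is invariant under $\Gamma$ and under exchange of the players. At each step a player either waits or crosses an edge, and $T$ is the first step at which both occupy one vertex.

The players know the game, but cannot tell apart positions that are related by $\Gamma$. A symmetric \emph{strategy} therefore assigns to each starting vertex $z$ a probability law $\mu_z$ on walks from $z$, with $\mu_{\gamma z}=\gamma\mu_z$ for $\gamma\in\Gamma$. The players draw their walks independently. The \emph{rendezvous value} $w$ is the infimum of $ET$, and $w_k$ is the minimum of $E[\min\{T,k+1\}]$. When $\Gamma=\Aut(G)$ the players share nothing but the map. A smaller group expresses shared information, such as a common notion of clockwise.

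The oldest example is Alpern's telephone problem of 1976, in which $G=K_n$. Anderson and Weber (1990) solved it for $n=2$. Weber (2009a) proved that $w=\tfrac52$ for $n=3$. He wrote $w_k$ as the minimum of a nonconvex quadratic form built from Kronecker products, and found a recursion that produces a positive semidefinite minorant for every $k$. He also showed that on $K_3$ a common notion of clockwise is worthless. He closed by asking whether his methods are useful on other graphs.

Other natural conjectures have since turned out to be false, often narrowly. The Anderson--Weber strategy can be improved on $K_4$ (Weber, 2009b), on every $K_n$ with $n\ge4$ (Cembrano, Fischer and Klimm, 2026), and in the limit of large $n$ (Du, 2026a). Tossing a coin and walking half way round is not optimal on the circle (Du, 2026b). The value on the line exceeds the conjectured $4.25$ by less than $0.001$ (Georgiou, 2026; also arXiv:2612.11977). One might still hope for a general procedure that either improves a proposed strategy or certifies it. We prove that there is none. To our knowledge this is the first undecidability theorem for these games.

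The nearest results concern other models. Planning in partially observed Markov decision processes is undecidable (Madani, Hanks and Condon, 2003). There a random environment carries out the computation, whereas here nothing happens after the initial placement except what the players choose to do. Positivity for all sizes of matrices generated by a fixed tensor recursion is also undecidable (Kliesch, Gross and Eisert, 2014; De las Cuevas et al., 2016). This resembles the task that Weber faced, but it does not say which matrices can arise from walkers on a graph. Our proof starts directly from the halting problem.

Section 2 contains the theorem and its proof. Section 3 explains why the construction takes the form it does, and Section 4 lists some questions that remain.

\section{Undecidability of optimality}

\begin{theorem}\label{main}
There is an algorithm which, given a Turing machine, constructs a game with $\Gamma=\Aut(G)$, an integer $w^*$, and a strategy with $ET=w^*$, such that
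\[
\begin{array}{ll}
w=w^*\,,&\quad\text{if the machine runs forever on blank tape,}\\[3pt]
w<w^*\,,&\quad\text{if it halts.}
\end{array}
\]
In this strategy a player tosses a fair coin at regular intervals to choose between two paths.
\end{theorem}

\paragraph{Proof}
We first encode halting in the sign of a quadratic form $q$. We then build a game with two kinds of initial placement. The common kind penalizes any departure from coin tossing, except in one family of directions. The rare kind contributes a multiple of $q$ in those directions. The group is made equal to $\Aut(G)$ at the end.

\subsection*{\boldmath The form $q$}

Assume that the machine has a one-way tape, never leaves its left end, and does not start in a halting state. Write configurations as rows of tape symbols, with the state attached to the scanned symbol, and end each row with $\#$. The next symbol in a cell is a function $\Delta$ of that cell and its two neighbours. We let $\Delta$ preserve $\#$, so that a head which moves onto $\#$ disappears. Code these symbols by binary vectors, with $\#$ coded by zero.

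We cut binary words into blocks of a fixed length $P$. Block $j=0,1,\ldots$ is
\[
(\mathsf e_j,\mathsf z_j,\mathsf x_j,\mathsf y_j,\mathsf p_j)\,,
\]
where $\mathsf e_j,\mathsf p_j$ are bits, and each of $\mathsf z_j,\mathsf x_j,\mathsf y_j$ is a binary vector consisting of a \emph{marker} bit and a symbol code. Let $g_0$ be the identity. Working modulo 2, define
\begin{align*}
g_1&:\quad \mathsf x_j\leftarrow \mathsf x_j+\mathsf y_{j-1}\,,\quad \mathsf p_j\leftarrow \mathsf p_j+\mathsf e_j\quad\text{for all }j\,,\\
g_2&:\quad \mathsf y_j\leftarrow \mathsf y_j+\mathsf x_{j-1}\,,\quad \mathsf p_j\leftarrow \mathsf p_j+\mathsf e_j\quad\text{for all }j\,.
\end{align*}
These are involutions. They change a bit only by adding a bit that lies at most $2P$ places earlier. They act on two-sided sequences, and also on finite words of any length if we pad with zeros on the left. On finite words they commute with taking prefixes and with flipping the last bit.

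Let $W$ be the set of words that consist of $N\ge2$ whole blocks and have $\mathsf e=0\cdots01$. No member of $W$ is a proper prefix of another. For $u\in W$ put $Su=g_1u$ if the last bit of $u$ is $0$, and $Su=g_2u$ otherwise. Both maps flip the last bit, so $S$ is a permutation of $W$, with finite cycles.

Let $A\subset W$ consist of the words with last bit $0$, $\mathsf x=\mathsf z$ and $\mathsf y=0$. Let $B\subset W$ consist of the words for which
\begin{enumerate}[(i)]
\item the only nonzero marker in $\mathsf z$ is at position $0$, and the only one in $\mathsf y$ is at some position $\nu\ge3$;
\item the symbols of $\mathsf z_0,\ldots,\mathsf z_{\nu-1}$ form the initial row of length $\nu$;
\item the symbols satisfy $\mathsf z_j=\Delta(\mathsf y_{j-1},\mathsf y_j,\mathsf y_{j+1})$ for $\nu\le j\le N-2$, and $\mathsf z_{N-2}$ carries a halting state.
\end{enumerate}
Finite automata can recognize $W$, $A$ and $B$. For square-summable $f:W\to\mathbb R$ define
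\begin{equation}\label{q}
q(f)=\sum_{u\in W:\,Su\notin A}\bigl(2f(Su)-f(u)\bigr)^2-\sum_{u\in B}f(u)^2\,.
\end{equation}

\begin{lemma}\label{form}
If the machine runs forever then $q(f)\ge0$ for all $f$. If it halts then $q(f)<0$ for some finitely supported $f$.
\end{lemma}

\noindent\emph{Proof.}
We claim that the machine halts if and only if some cycle of $S$ meets both $A$ and $B$. Let $\xi$ denote delay by one block. Throughout a cycle that meets $A$ we have $\mathsf y=c(\xi)\mathsf z$ for some polynomial $c$ over $\mathbb F_2$. If (i) holds then $c(\xi)\equiv\xi^\nu$ modulo $\xi^N$, so $\mathsf y_j=\mathsf z_{j-\nu}$. Conditions (ii) and (iii) then say that $\mathsf z$ lists the successive rows of a halting computation.

Conversely, $g_2g_1$ acts on $(\mathsf x,\mathsf y)$ by the matrix
\[
J=\begin{pmatrix}1&\xi\\ \xi&1+\xi^2\end{pmatrix},
\]
which has determinant $1$ and trace $\xi^2$. In characteristic 2, squaring a $2\times2$ matrix squares its trace and multiplies its off-diagonal entries by the trace. So $J^{2^i}$ has lower left entry $\xi^\nu$ with $\nu=2^{i+1}-1$. If the machine halts, take such a $\nu$ large enough, write the computation in $\mathsf z$, and start from the corresponding word of $A$. After $2^{i+1}$ applications of $S$ we are in $B$. This proves the claim.

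The form $q$ is a sum over cycles. A cycle that misses $B$ contributes a sum of squares. A cycle that misses $A$ contributes a nonnegative amount, because on it $\|2f\circ S-f\|\ge\|f\|$. On a cycle that meets both, let $f(u)=2^{-j}$, where $j\geq0$ is least such that $S^{-j}u\in A$. The first sum in \eqref{q} then vanishes and the second does not.\done

With $[\,\cdot\,]$ denoting an indicator, we can expand \eqref{q} as
\begin{equation}\label{qc}
q(f)=\sum_{i=0}^2\sum_{u\in W}c_i(u)f(u)f(g_iu)\,,
\end{equation}
where
\[
c_0(u)=4[u\notin A]+[Su\notin A]-[u\in B]\,,\qquad c_1(u)=-2\,,\qquad c_2(u)=-2[u,g_2u\notin A]\,.
\]
For an arbitrary word let $c_i$ take the value it has on that word's prefix in $W$, or $0$ if there is no such prefix. Then $c_i(g_iu)=c_i(u)\in\{-2,\ldots,5\}$. There is a finite automaton whose state after reading $u$ determines all three $c_i(u)$. Give it one extra state, from which either input leads to its initial state, and let $n_0$ be the total number of states.

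\subsection*{\boldmath The game}

Put
\[
\kappa_0=6\cdot4^Pn_0\,,\qquad M=20\cdot10^{\kappa_0}+2\,,\qquad Z=2(M-1)\,.
\]
Let $L>Z$ be a large integer, which Lemma~\ref{round} determines from $M$ alone. Put
\[
R=L+Z\,,\qquad V=R+L+\tfrac12Z\,,\qquad D=L^2+L+2\,,\qquad K=2P(P+1)(D+1)\,.
\]

\paragraph{Nodes and links.}
A \emph{node} $v$ consists of a phase in $\mathbb Z_K$, a register of $K$ bits, and a state of the automaton. Its state determines three numbers $c_i(v)$. Flipping the last bit of the register gives the node $\bar v$. For $b\in\{0,1\}$, the child $vb$ is obtained by advancing the phase, feeding the last bit of the register to the automaton, and then shifting $b$ into the register. The root $v_\emptyset$ has phase $0$, a zero register and the extra state. Following a word $u$ from the root leads to a node $v_u$. Note that $c_i(v_{ub})=c_i(u)$ and $v_{u1}=\bar v_{u0}$.

The phase locates the blocks in the register. So $g_i$ can be applied to a register, and the last $K-2P$ bits of the result are determined. Nodes $v,v'$ of equal phase are \emph{$i$-linked} if $g_i$ applied to $v'$ agrees with $\bar v$ on these bits, and the same holds with $v,v'$ exchanged. We allow $v=v'$. If $u'=g_iu$ then
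\begin{equation}\label{link}
v_{ub}\text{ and }v_{u'b'}\text{ are $i$-linked}\iff u'b'\ne g_i(ub)\,.
\end{equation}

A node lies in at most $3\cdot4^Pn_0$ links $(i,\{v,v'\})$. So we can colour the links with numbers $\kappa\in\{1,\ldots,\kappa_0\}$ in such a way that links at the same node have different colours. Give each link three \emph{offsets}
\[
\ell_1=10^\kappa\,,\qquad \ell_2=2\cdot10^\kappa\,,\qquad \ell_3=\max\{c_i(v),c_i(v')\}-3\cdot10^\kappa\,.
\]
The offsets at any one node have distinct nonzero absolute values, all less than $Z/8$.

\paragraph{The group.}
Let $F$ be the free product of groups of order two with generators $\sigma_i$ $(0\le i<M/2)$ and $\tau_{ij}$ $(0\le i\le2,\ 1\le j\le3)$. Choose a finite quotient $\bar F$ in which no nontrivial element of length at most $4D$ becomes trivial, and in which the parity of the number of occurrences of each generator is still defined. For example, let each generator permute the elements of length at most $4D$ by left multiplication, fixing those that it would take out of this set, and record the parities alongside.

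Put $\Gamma=\bar F\times\langle\phi\rangle$, where $\phi$ has order two. The length $|\gamma|$ ignores $\phi$. Let $\psi(\gamma)$ be the vector of all the parities, including that of $\phi$. Finally, let
\[
\Omega=\{\omega_0,\ldots,\omega_{M-1}\}\,,\qquad \omega_i=\sigma_i\,,\quad \omega_{i+M/2}=\phi\sigma_i\quad(0\le i<M/2)\,.
\]

\paragraph{The graph.}
For each $\gamma\in\Gamma$ and each node $v$ take a path, called the \emph{lane} $(\gamma,v)$, whose vertices lie in \emph{layers} $0,\ldots,Z$. Its \emph{end} is its vertex in layer $Z$. For $b=0,1$, join this end to layer $0$ of $(\gamma,vb)$ by a path of length $L$, called a \emph{corridor}. We say that these lanes and corridors are in \emph{room} $\gamma$. Now make lanes cross by identifying vertices, as follows.
\begin{itemize}
\item Identify $(\gamma,v)$ with $(\gamma\omega_i,\bar v)$ in layer $2i$.
\item For each link $(i,\{v,v'\})$ and $j=1,2,3$, identify $(\gamma,v)$ with $(\gamma\tau_{ij},v')$ in layer $\tfrac12Z+4\ell_j$, and with $(\gamma\phi\tau_{ij},v')$ in layer $\tfrac12Z-4\ell_j$.
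\end{itemize}
The involution $\omega_i$, $\tau_{ij}$ or $\phi\tau_{ij}$ is the \emph{label} of the crossing. At most two lanes pass through any vertex. Crossings of the second kind occur only in layers congruent to $1$ modulo $4$. The group $\Gamma$ acts by multiplying rooms on the left.

For $\gamma\in\Gamma$ and $a\in\{0,1\}$ attach a leaf $o(\gamma,a)$ to the end of the lane $(\gamma\phi^a,v_\emptyset)$. We call $a$ its \emph{wing}. The players start at
\[
o(\gamma,a)\quad\text{and}\quad o(\gamma\omega,a')\,.
\]
Here $\gamma,a,a',\omega$ are independent and $\gamma,a,a'$ are uniform. With probability $1-\epsilon$ the element $\omega$ is uniform on $\Omega$, and with probability $\epsilon=1/(400MR)$ it is uniform on the nine $\tau_{ij}$. This distribution has the required invariances.

\paragraph{Strategies.}
A strategy is determined by two laws, on walks from $o(1,0)$ and from $o(1,1)$. Replacing each visit to a leaf after time $0$ by a visit to its neighbour cannot delay a meeting. So we discard the leaves and the first step, and let $\mu$ be the average of the two resulting laws. Walks $x,y$ \emph{meet under $\omega$} at time $t$ if $x_t=\omega y_t$. Let $T_\omega(x,y)$ be the first such $t\ge0$. The strategy has $ET=1+ET_\omega(x,y)$, with $x,y$ drawn independently from $\mu$.

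A walk at the end of $(\phi^a,v)$ \emph{conforms for a round, with bit $b$,} if in the next $R$ steps it runs along the corridor to $(\phi^a,vb)$ and then along that lane. Consider two walks that conform from the same node, in any wings. If their bits are equal they meet under no $\omega\in\Omega$ during the round. If their bits differ they meet under $\phi^{a+a'}\omega_i$ at time $L+2i$ of the round. They therefore meet under every $\omega\in\Omega$, at average time $L+\tfrac12Z$.

\emph{Coin tossing} is the strategy of always conforming, with independent fair bits. The expected number of rounds before the one in which the bits first differ is $1$. So the mean of $ET_\omega$ over $\Omega$ is $V$. We shall see in \eqref{exact} that the $\tau_{ij}$ give the same mean. Thus coin tossing achieves
\[
w^*=1+V\,.
\]
The possible $\omega$ generate $\Gamma$, so all starting vertices lie in one component. We take $G$ to be this component.

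\subsection*{\boldmath Meetings under $\Omega$}

Let $h(z)$ be the distance from $z$ to the nearest lane vertex.

\begin{lemma}\label{gap}
Let $\omega,\omega'\in\Omega$ be distinct, and put $\gamma=\omega\omega'$. Then $\dist(z,\gamma z)\ge2h(z)+4$ for every $z$. Consequently, if $x,y$ meet under $\omega$ at time $t$ and under $\omega'$ at time $t'\ge t$, then $t'-t\ge h(x_{t'})+2$.
\end{lemma}

\noindent\emph{Proof.}
Suppose first that $h(z)=0$ and $\dist(z,\gamma z)\le3$. A shortest path uses only lane edges and returns to its original layer, so it has length $0$ or $2$. Follow the changes of lane along it, from a lane through $z$ in room $\alpha$ to the translate of that lane in room $\gamma\alpha$. This expresses $\alpha^{-1}\gamma\alpha$ as a product of at most one label from an odd layer and at most one from an even layer. Now $\psi(\gamma)$ contains no $\tau$ and an even number of $\sigma$s. So neither label is present and $\gamma=1$, which is false.

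If $h(z)>0$ then $z$ and $\gamma z$ are in different corridors. Given a path of length at most $2h(z)+3$ between them, its first and last lane vertices would be within distance $3$. These are ends of the two corridors. Their layers differ by less than $Z$, so they have the form $z',\gamma z'$. This contradicts the first case.

For the last assertion put $z=x_{t'}$. Following $x$ backwards to time $t$ and then $\omega y$ forwards leads from $z$ to $\gamma z$ in $2(t'-t)$ steps.\done

For a lane vertex $o$, let $N(o)$ be the set of lane vertices at distance less than $L$ from $o$ or from $\phi o$. The next lemma compares our game, for a limited time, with a game on a circle of circumference $4L$ in which the players start at opposite points.

\begin{lemma}\label{height}
Fix $o$. To each walk $x$ starting in $N(o)$ one can assign integers $\theta_t(x)$, $0\le t\le L^2$, with $\theta_0(x)=0$ and the following properties.
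\begin{enumerate}[(a)]
\item The value changes only on corridor edges. In each corridor it rises by $1$ per step in one direction and falls by $1$ per step in the other.
\item If $x,y$ meet under some $\omega\in\Omega$ at time $t\le L^2$, then $|\theta_t(x)-\theta_t(y)|\ge2L$.
\end{enumerate}
\end{lemma}

\noindent\emph{Proof.}
Translate so that $o$ is on a lane in room $1$, of phase $j_0$. This replaces each $\omega$ by a conjugate $\tilde\omega$. Every lane or corridor through a vertex reached by time $L^2$ has a room of length at most $D$, and its phases can be taken to be integers within $D$ of $j_0$. Such rooms have unique lifts of length at most $D$ to $F\times\langle\phi\rangle$.

Let $F\times\langle\phi\rangle$ act on two-sided bit sequences, with $\tau_{ij}$ acting as $g_i$, and with $\phi$ and the $\sigma_i$ acting trivially. For a node $v$ of phase $j$, place its register in positions $j-K+1,\ldots,j$ and fill the other positions arbitrarily. On the lane $(\gamma,v)$ define
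\[
\Theta=2L|\gamma|+L\sum_{n=j_0-D}^{j}(-1)^{(\gamma v)_n}\pmod{4L}\,.
\]
This uses only positions $j_0-D-2PD,\ldots,j$. By the choice of $K$, these are among the last $K-2P$ positions of the register.

At a crossing, the two lanes give sequences $\gamma v$ that agree in positions $j_0-D,\ldots,j-1$ and differ in position $j$. The lengths of their rooms differ by one. Each difference changes $\Theta$ by $2L$, so $\Theta$ is well defined at the crossing. From one end of a corridor to the other the sum gains one term, so $\Theta$ changes by $\pm L$. We interpolate linearly along the corridor. As $\Theta$ is constant on lanes and invariant under $\phi$, it is constant on $N(o)$. Let $\theta_t(x)$ be the sum of its increments along $x$. This gives (a).

Suppose $x_t=\tilde\omega y_t$. Then $\tilde\omega=\alpha\beta^{-1}$, where $\beta$ is the room of a lane or corridor through $y_t$, and $\alpha$ is the room of its translate through $x_t$. The lift $\alpha\beta^{-1}$ has length at most $2D$, so its square is trivial already in $F\times\langle\phi\rangle$. An element of order two in $F$ is conjugate to a generator, and $\psi$ shows that here the generator is a $\sigma_i$. Thus the lift has odd length and acts trivially on sequences. It follows that $\Theta(x_t)=\Theta(y_t)+2L$ modulo $4L$, which gives (b).\done

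So walks from $N(o)$ cannot meet under $\Omega$ before time $L$. By Lemma~\ref{gap}, their $M$ meeting times, in increasing order, are at least
\begin{equation}\label{times}
L,\ L+2,\ \ldots,\ L+Z\,.
\end{equation}

\begin{lemma}\label{rigid}
Let $x,y$ start in $N(o)$, with $x$ at the end of a lane $(\phi^a,v)$. If they meet under every $\omega\in\Omega$ by time $R$, then $x$ conforms in the first round.
\end{lemma}

\noindent\emph{Proof.}
The meeting times are exactly \eqref{times}. Hence $|\theta_L(x)|=L$. So $x$ runs straight along a corridor, in room $\phi^a$ or $\phi^a\omega_{M-1}$, and is in layer $0$ at time $L$.

Consider successive meetings, under $\omega$ at time $t$ and under $\omega'$ at time $t+2$, with $x_t$ in layer $2i$. By Lemma~\ref{gap}, $h(x_{t+2})=0$, and the two steps of $x$ together with the two steps of $\omega y$ form a shortest path. So all four steps are along lanes, and $x_{t+2}$ is in a layer $2i'$ with $|i-i'|\le1$.

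Let $\alpha$ and $\alpha\rho$ be the rooms of the two steps of $x$. Let $\alpha s$ and $\alpha s\rho'$ be those of $\omega y$. Here $s\in\{1,\omega_i\}$, and each of $\rho,\rho'$ is $1$ or a label from an odd layer. The second meeting gives $\omega'\omega\alpha s\rho'=\alpha\rho s'$ with $s'\in\{1,\omega_{i'}\}$. That is,
\begin{equation}\label{word}
\alpha^{-1}\omega'\omega\,\alpha=\rho\,s'\rho'\,s\,.
\end{equation}
Since $|\alpha|\le Z+2$, this relation is short enough to hold in $F\times\langle\phi\rangle$.

Suppose that $\omega'\omega=\phi$, so that the right side is trivial in $F$. If $s,s'$ are not both $1$ then they involve the same $\sigma$. This forces $i'=i$ and $\rho=\rho'=1$, and the right side is $1$ rather than $\phi$. If $s=s'=1$ then $\rho,\rho'$ are two different labels, found on one lane at distance one from $x_t$. This is impossible, because $2i-1$ and $2i+1$ are not both congruent to $1$ modulo $4$.

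Hence the left side of \eqref{word} is conjugate in $F$ to a product of two different $\sigma$s. Comparing parities, and then cyclically reduced lengths, gives $s=\omega_i$, $s'=\omega_{i'}$, $i'=i\pm1$ and $\rho=\rho'=1$. Thus $x$ keeps to one lane between the two meetings, and
\begin{equation}\label{word2}
\alpha^{-1}\omega'\omega\,\alpha=\omega_{i'}\omega_i\,.
\end{equation}

By induction this holds for all successive meetings. Applying $\psi$, we see that the vector $\psi(\omega)-\psi(\omega_i)$ is the same at every meeting. The $M$ different elements $\omega$ are therefore met in $M$ different layers, so $x$ climbs steadily from layer $0$ to layer $Z$. Translation by this constant vector preserves $\psi(\Omega)$. As $M/2\ge3$, the vector is $0$ or $\psi(\phi)$.

Now \eqref{word2} says that the room $\alpha$ used between layers $2i$ and $2i+2$ commutes with $\omega_{i+1}\omega_i$. In $F$, the centralizer of a product of two different generators is the cyclic group that it generates. So all these rooms have even length. A change of lane would alter the parity of the length, so $x$ uses one lane throughout. Its room commutes with both $\sigma_1\sigma_0$ and $\sigma_2\sigma_1$, and so lies in $\langle\phi\rangle$. It also lies in $\phi^a\{1,\omega_{M-1}\}\{1,\omega_0\}$. Hence both the corridor and the lane are in room $\phi^a$.\done

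\subsection*{\boldmath The cost of one round}

Let $\bar T(x,y)$ be the average of $T_\omega(x,y)$ over $\Omega$. For a finite measure $\mu$ on walks, of mass $|\mu|$, define
\[
\bar T(\mu)=\iint\bar T(x,y)\,d\mu(x)\,d\mu(y)\,,\qquad X(\mu)=\bar T(\mu)-V|\mu|^2\,.
\]

\begin{lemma}\label{round}
The following holds once $L$ exceeds a computable function of $M$. Let $\mu$ be a probability law on walks from $N(o)$. Let $C$ be a set, possibly empty, of such walks that start at the end of $(1,v)$ or $(\phi,v)$, for one node $v$. Then there are disjoint sets of walks $H_0,H_1$, and a map $x\mapsto x'$ on them, with these properties.
\begin{enumerate}[(a)]
\item For each $b$, the walks $x'$ with $x\in H_b$ all start in one set $N(o_b)$.
\item If $x\in C\cap H_b$ conforms in the first round, then its bit is $b$ and $x'_t=x_{R+t}$.
\item Let $\mu_b$ be the image of $\mu$ restricted to $H_b$, and let $m_b=|\mu_b|$. Let $d$ be the measure of the set of $x\in C$ that fail to conform or lie outside $H_0\cup H_1$. Then $m_b\le\tfrac23$ and
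\begin{equation}\label{one}
X(\mu)\ge X(\mu_0)+X(\mu_1)+\frac1{3M}\Bigl(d+\sum_b\bigl(m_b-\tfrac12\bigr)^2\Bigr)\,.
\end{equation}
\end{enumerate}
\end{lemma}

\noindent\emph{Proof.}
If $X(\mu)>1$ we take $H_0=H_1=\emptyset$. So assume $\bar T(\mu)\le V+1$. Below, $O$ and $o$ refer to $L\to\infty$ with $M$ fixed. They stand for explicit bounds that depend on nothing else.

\paragraph{A positive semidefinite minorant.}
We use Kolmogorov and Tikhomirov's (1959) approximation of Lipschitz functions by zigzags. Put $L'=L-1$. Given $x$, define a function $\zeta$ which is $0$ on $[0,L']$. For $n=1,\ldots,L$, give it slope $+1$ on $[nL',(n+1)L']$ if $\theta_{(n+1)L'}(x)\ge\zeta(nL')$, and slope $-1$ otherwise.

Then $|\theta-\zeta|\le L'$ throughout. Indeed, on an interval of slope $+1$ the difference $\theta-\zeta$ is nonincreasing, starts at most at $L'$, and ends at least at $-L'$. The other case is symmetric. If the first $n$ slopes of $x$ and $y$ agree, then by Lemma~\ref{height} they cannot meet under $\Omega$ by time $(n+1)L'$. Hence
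\[
T_\omega(x,y)\ge Q(x,y):=L'\sum_{n=0}^{L}[\text{the first $n$ slopes agree}]\qquad(\omega\in\Omega)\,.
\]
Writing $\mu[s]$ for the probability that the slopes begin with the string $s$, we have
\begin{equation}\label{Q}
EQ=L'(2-2^{-L})+L'\sum_{|s|\le L}\bigl(\mu[s]-2^{-|s|}\bigr)^2\,.
\end{equation}

The first slope divides the walks into two \emph{sides}. For a conforming walk it is the sign of $\theta_L=\pm L$. Conforming walks with different bits meet at time $L$, whatever their wings, so they are on opposite sides. We may therefore name the sides $0$ and $1$ so that conforming members of $C$ with bit $b$ are on side $b$. Let $\pi_b$ be the probability of side $b$.

Call a pair of walks \emph{complete} if they meet under every $\omega\in\Omega$ by time $9L/8$. Let $\delta$ be the probability that $x,y$ are on opposite sides and are not complete. Such a pair has $\bar T\ge L+L/(8M)$ and $Q=L'$. Since $\bar T(\mu)\le 2L+O(1)$, equation \eqref{Q} gives
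\begin{equation}\label{small}
\delta=O(L^{-1})\,,\qquad \max_s\bigl|\mu[s]-2^{-|s|}\bigr|=O(L^{-1/2})\,.
\end{equation}
In particular $\tfrac13\le\pi_b\le\tfrac23$.

\paragraph{Pairs on opposite sides.}
By \eqref{times}, every pair has $\bar T\ge L+\tfrac12Z$. By Lemma~\ref{rigid} this improves by $1/M$ if $x$ is a nonconforming member of $C$. Let $d'$ be the measure of such $x$. For large $L$, the pairs on opposite sides contribute to $\bar T(\mu)$ at least
\begin{equation}\label{opp}
2\pi_0\pi_1\bigl(L+\tfrac12Z\bigr)+\frac{d'}{3M}+\frac{\delta L}{9M}\,.
\end{equation}

\paragraph{\boldmath The sets $H_b$.}
By averaging, there is a walk $y^b$ on side $1-b$ that forms a complete pair with all of side $b$ except a set of measure at most $2\delta$. Let $H_b$ consist of the walks on side $b$ that form a complete pair with $y^b$. Then $0\le\pi_b-m_b\le2\delta$.

For conforming $x\in C\cap H_b$ define $x'$ as in (b). For any other $x\in H_b$ let $t$ be the last of the times $T_\omega(x,y^b)$. The preceding one is at least $R-2$, so Lemma~\ref{gap} gives $h(x_t)\le t-R$. There is thus a walk that starts at time $R$ from the lane vertex nearest to $x_t$, reaches $x_t$ at time $t$, and follows $x$ thereafter. Let $x'$ be this walk, with time counted from $R$.

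Each $x\in H_b$ meets $y^b$ under $\omega_0$ during $[L,9L/8]$. So every $x'$ starts within $3L/8$ of $\omega_0y^b_L$, and (a) follows. Walks on the same side do not meet by time $2L'>9L/8$. Therefore
\begin{equation}\label{tail}
\bar T(x,y)\ge R+\bar T(x',y')\qquad(x,y\in H_b)\,.
\end{equation}

\paragraph{Pairs on the same side.}
By \eqref{small} there is an $\eta=O(L^{-1/2})$ such that every $x$ on side $b$ has
\[
\int_{H_b}Q(x,y)\,d\mu(y)\ge L'\Bigl(\tfrac12-\eta+\sum_{n=1}^L(2^{-n}-\eta)^+\Bigr)=\bigl(\tfrac32-o(1)\bigr)L\,.
\]
Use this for pairs with exactly one member in $H_b$, and use \eqref{tail} for pairs with both members there. The pairs on side $b$ then contribute at least
\begin{equation}\label{same}
(R+V)m_b^2+X(\mu_b)+(3-o(1))L(\pi_b-m_b)\ \ge\ (R+V)\pi_b^2+X(\mu_b)-o(L)\delta\,,
\end{equation}
since $(R+V)(\pi_b+m_b)=(3+o(1))L$.

Put $\Sigma=\sum_b(\pi_b-\tfrac12)^2$, so that $\pi_0^2+\pi_1^2=\tfrac12+\Sigma$. Adding \eqref{opp} and \eqref{same}, and using $V=R+L+\tfrac12Z$, we find for large $L$ that
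\[
X(\mu)\ge X(\mu_0)+X(\mu_1)+V\Sigma+\frac{d'}{3M}+\frac{\delta L}{10M}\,.
\]
Finally, $d\le d'+4\delta$ and $\sum_b(m_b-\tfrac12)^2\le2\Sigma+8\delta$. This gives \eqref{one}.\done

\subsection*{\boldmath The cost of all rounds}

Let $\mu$ come from any strategy with $ET<\infty$. Apply Lemma~\ref{round} to $\mu$, then to the normalizations of $\mu_0$ and $\mu_1$, and so on. This yields a measure $\mu_u$, of mass $m(u)$, for every binary word $u$. A zero measure is given zero children.

Let $C_u$ be the set of original walks that are selected at every stage along $u$ and conform in the first $|u|$ rounds. By (b) their bits are $u$, and their images start at the ends of the lanes $(\phi^a,v_u)$. At stage $u$ we take $C$ to be the set of these images. Put
\[
p(u)=\mu(C_u)\,,\qquad d(u)=p(u)-p(u0)-p(u1)\,,\qquad\lambda(u)=2^{-|u|}\,.
\]
We have $\sum_{|u|=n}X(\mu_u)\ge-V(\tfrac23)^n$. So rescaling and summing \eqref{one} gives
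\begin{equation}\label{common}
\bar T(\mu)\ge V+\frac{\E}{3M}\,,\qquad
\E=\sum_u\Bigl(d(u)m(u)+\sum_b\bigl(m(ub)-\tfrac12m(u)\bigr)^2\Bigr)\,.
\end{equation}

The quantity $\E$ controls the distance from coin tossing. With norms and inner products taken over all words, we claim that
\begin{equation}\label{norms}
\|d\|^2\le\E\,,\qquad \langle\lambda-p,\lambda\rangle=\langle d,\lambda\rangle\le5\E\,,\qquad\|p-\lambda\|^2\le67\E\,.
\end{equation}
The first inequality holds because $0\le d\le m$. The equality holds because the sum of $\lambda-p$ over words of length $n$ is the sum of $d$ over shorter words.

For the rest, put $e=m-\lambda$. Then $e(\emptyset)=0$ and $e(ub)=\tfrac12e(u)+m(ub)-\tfrac12m(u)$. On words of bounded length this gives $\|e\|\le\|e\|/\sqrt2+\sqrt\E$, and hence $\|e\|^2\le12\E$. So $\langle d,\lambda\rangle=\langle d,m\rangle-\langle d,e\rangle\le5\E$.

Next put $r=m-p\ge0$. The sum of $m$ over words of any one length is at most $1$, so $\langle r,\lambda\rangle\le\langle\lambda-p,\lambda\rangle\le5\E$. From $r^2\le rm=r\lambda+re$ we get $r^2\le2r\lambda+e^2$, so $\|r\|^2\le22\E$. As $p-\lambda=e-r$, the last part of \eqref{norms} follows.

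\subsection*{\boldmath Meetings under the $\tau_{ij}$}

Let $a(x)$ be the wing of $x$, and for $u\in W$ define
\[
f(u)=\int_{C_u}(-1)^{a(x)}\,d\mu(x)\,.
\]
The sets $C_u$, $u\in W$, are disjoint, so $f$ is summable.

Fix $i$. For independent $x,y$, let $u$ be the longest word with $x\in C_u$ and $y\in C_{g_iu}$. The sum $\sum_up(u)p(g_iu)$ is finite, so this word exists almost surely. Since $\|\lambda\|^2=2$, the bounds \eqref{norms} give
\[
E|u|=\sum_up(u)p(g_iu)-1\ \ge\ 1-2\langle\lambda-p,\lambda\rangle-\|p-\lambda\|^2\ \ge\ 1-77\E\,.
\]
Let $\Lambda$ be the event that $x$ or $y$ belongs to no $C_{u'}$ with $|u'|=|u|+1$. Then
\[
P(\Lambda)\le2\sum_ud(u)p(g_iu)\le2\langle d,\lambda\rangle+2\|d\|\,\|p-\lambda\|\le28\E\,.
\]

By \eqref{link}, there is no meeting under $\tau_{ij}$ in the first $|u|$ rounds. Outside $\Lambda$, the walks use $i$-linked nodes in the next round. They meet under $\tau_{ij}$ in layer $\tfrac12Z+4\ell_j$ if their wings agree, and in layer $\tfrac12Z-4\ell_j$ otherwise. The three offsets add to $c_i(u)$. So outside $\Lambda$,
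\begin{equation}\label{path}
\frac13\sum_{j=1}^3T_{\tau_{ij}}(x,y)=R|u|+L+\tfrac12Z+\tfrac43(-1)^{a(x)+a(y)}c_i(u)\,.
\end{equation}
On $\Lambda$ the left side is at least $R|u|$, and so falls short of the right side by at most $R$.

The value $c_i(u)$ depends only on the prefix of $u$ in $W$. Hence
\[
E\bigl[(-1)^{a(x)+a(y)}c_i(u)\bigr]=\sum_{u\in W}c_i(u)f(u)f(g_iu)\,.
\]
Taking expectations in \eqref{path}, averaging over $i$ and using \eqref{qc}, we obtain
\begin{equation}\label{rare}
\frac19\sum_{i,j}ET_{\tau_{ij}}\ge V+\tfrac49q(f)-105R\,\E\,.
\end{equation}
Our choice of $\epsilon$ makes $(1-\epsilon)/(3M)\ge105R\epsilon$. So \eqref{common} and \eqref{rare} show that every strategy has
\[
ET\ge1+V+\tfrac49\epsilon\,q(f)\,.
\]

Suppose now that the players always conform, and that under $\mu$ the bits are independent and fair. We can then let $C_u$ contain all walks whose bits begin with $u$. The event $\Lambda$ does not occur, $E|u|=1$, and $\bar T(\mu)=V$. So in this case
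\begin{equation}\label{exact}
ET=1+V+\tfrac49\epsilon\,q(f)\,.
\end{equation}
Coin tossing has $f=0$. By Lemma~\ref{form}, it is optimal if the machine runs forever.

If the machine halts, take a finitely supported $f_0$ with $q(f_0)<0$. Extend it to one further word, a single block with $\mathsf e_0=1$, so that its values add to zero. Its support is still prefix-free. Scale it so that $|f_0|\le\lambda$. Let a player in wing $a$ always conform, and draw the bit sequence with the following density relative to fair coin tossing:
\[
\begin{array}{ll}
1+(-1)^af_0(u)/\lambda(u)\,,&\quad\text{if the sequence begins with a word $u$ in the support of $f_0$,}\\[3pt]
1\,,&\quad\text{otherwise.}
\end{array}
\]
These are probability laws, their average is fair coin tossing, and they give $f=f_0$ on $W$. By \eqref{exact}, $ET<w^*$.

\subsection*{\boldmath $\Gamma=\Aut(G)$}

We remove any other automorphisms by the method of Frucht (1939). The vertex $o=o(1,0)$ has trivial stabilizer in $\Gamma$. Choose distinct integers $n_z>|G|+3$, one for each vertex $z\ne o$. For every such $z$ and every $\gamma\in\Gamma$, add a new path of length $n_z$ from $\gamma o$ to $\gamma z$, with a leaf attached to its first interior vertex.

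The old vertices are now exactly those that have degree at least three and are not adjacent to a leaf. So an automorphism permutes the new paths, preserving their lengths and directions. It takes $o$ to some $\gamma o$, and must then take each $z$ to $\gamma z$. Thus the new graph has automorphism group $\Gamma$.

For each $z$ fix a walk of $n_z$ steps from $o$ to $z$ in the old graph, with waiting allowed. Fold the new paths, with their leaves, onto the translates of these walks. This map commutes with $\Gamma$, takes walks to walks and preserves meetings. So the rendezvous value is unchanged, and Theorem~\ref{main} is proved.\hfill\rule{9pt}{9pt}

\begin{corollary}
\begin{enumerate}[(a)]
\item The value $w$ can be computed to any prescribed accuracy. However, deciding whether $w$ is less than a given integer is equivalent to the halting problem.
\item For every sound and mechanically checkable system of lower-bound certificates, there is a game in which coin tossing is optimal but has no certificate of optimality.
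\item It is undecidable whether replacing the group of a game by a given subgroup of index two reduces the rendezvous value.
\end{enumerate}
\end{corollary}

\noindent\emph{Proof.}
Two independent lazy random walks meet, from any two vertices, in expected time at most some computable $H$. Following a strategy that attains $w_k$ for $k$ steps, and then walking at random, gives the usual estimate
\[
w_k\le w\le w_k+H^2/(k+1)\,.
\]
Each $w_k$ is the value of a finite quadratic program with rational data. So $w$ can be approximated, and a true inequality $w<w^*$ is eventually confirmed. With Theorem~\ref{main} this gives (a). If (b) failed, we could decide halting by running the machine while enumerating certificates.

For (c) use the graph before the last paths were added. Let $\chi$ act as $\phi$ on lanes and corridors, and send $o(\gamma,a)$ to $o(\gamma,1-a)$. This involution commutes with $\Gamma$ and preserves the starting distribution. In the game with group $\Gamma\times\langle\chi\rangle$, coin tossing is still allowed, and every $\mu$ is invariant under $\phi$. Hence $ET_{\tau_{ij}}=ET_{\phi\tau_{ij}}$. The proof of \eqref{rare} applies equally to the $\phi\tau_{ij}$, with the sign of $q$ reversed. Averaging the two bounds and using \eqref{common}, we see that this game has value $w^*$ for every machine. Passing to the subgroup $\Gamma$ lowers the value exactly when the machine halts.\done

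On $K_3$, passing to the subgroup of index two is what gives the players a common notion of clockwise. So (c) concerns the general form of a question that Weber answered for three locations.

\section{On the design of the proof}

It is not hard to hide a computation in a quadratic form. The first sum in \eqref{q} is modelled on the Feynman--Kitaev device of summing squares along a computation (Kitaev, Shen and Vyalyi, 2002). That iterating an invertible automaton leads to undecidable questions is familiar from the order problem in automaton groups (Gillibert, 2018). The harder task is to solve the game exactly when the machine does not halt. The players may wait or turn back, and wherever two routes meet either player may leave by the other's route.

This is the reason for the many placements in $\Omega$. Any one of them is rather like the game on $K_2$, and could be dealt with by shuttling around a single cycle. A player who must attend to all of them has to pass through a whole lane. Lemma~\ref{rigid} says that there is no other way of doing this on time. The long corridors make it expensive to omit part of the task. They are also the reason why the minorant $Q$ need not be exact, as Weber's matrices must be. Its error is $O(1)$, whereas a missed meeting costs a multiple of $L$.

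Once fair bits are enforced with a strict penalty, a small perturbation can affect optimality only along directions in which the penalty vanishes. The wings supply these directions. Under $\Omega$ it costs nothing to correlate one's bits with one's wing. Under the $\tau_{ij}$ such a correlation changes the mean meeting time by $\tfrac49q(f)$.

Finally, a finite graph must forget old bits. A player can exploit this at a crossing, by moving to a lane with a different recorded past. Lemma~\ref{height} shows that a long register makes this harmless for $L^2$ steps. That is enough, because Lemma~\ref{round} chooses a new reference vertex after every round.

\section{Further questions}

\begin{enumerate}
\item In Theorem~\ref{main} the starting distribution is part of the game, as the initial distance is in rendezvous on the line. We do not know whether the theorem remains true when the players start at a uniformly chosen pair of distinct vertices.

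\item Our graphs are very large, and the theorem says nothing about any particular small graph. Is there an algorithm that compares the value on $K_n$ with a given rational number? One can ask the same for cycles, or for all vertex-transitive graphs.

\item The difficulty is due to the requirement of symmetry. If the players may use different strategies, each can follow a fixed walk in a private labelling. The positions reached from the possible starts, together with the set of placements not yet ruled out, then form a finite state. So the asymmetric value is the solution of a finite shortest path problem, and is rational. Which real numbers occur as symmetric values? In particular, can one be transcendental?

\item Weber's certificates for $K_3$ are generated by a finite recursion. By Corollary 1(b), no checkable scheme of this kind covers all games. It would be useful to know a natural class of graphs for which such a scheme always succeeds.
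\end{enumerate}

\begin{thebibliography}{99}\small
\bibitem{A95} S. Alpern (1995). The rendezvous search problem. \emph{SIAM J. Control Optim.} 33, 673--683.
\bibitem{ABE} S. Alpern, V. Baston and S. Essegaier (1999). Rendezvous search on a graph. \emph{J. Appl. Probab.} 36, 223--231.
\bibitem{AW} E. J. Anderson and R. R. Weber (1990). The rendezvous problem on discrete locations. \emph{J. Appl. Probab.} 27, 839--851.
\bibitem{CFK} J. Cembrano, F. Fischer and M. Klimm (2026). Faster symmetric rendezvous I: finitely many locations. arXiv:2604.02058.
\bibitem{DC} G. De las Cuevas, T. S. Cubitt, J. I. Cirac, M. M. Wolf and D. P\'erez-Garc\'ia (2016). Fundamental limitations in the purifications of tensor networks. arXiv:1512.05709.
\bibitem{Dua} D. Du (2026a). Anderson--Weber is not asymptotically optimal for symmetric rendezvous on complete graphs. arXiv:2612.11388.
\bibitem{Dub} D. Du (2026b). COHATO is not optimal for symmetric rendezvous search on the circle. arXiv:2612.02909.
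\bibitem{Fr} R. Frucht (1939). Herstellung von Graphen mit vorgegebener abstrakter Gruppe. \emph{Compositio Math.} 6, 239--250.
\bibitem{Ge} K. Georgiou (2026). New methods for symmetric rendezvous on the line: improved bounds and a structural result. arXiv:2612.32578.
\bibitem{Gi} P. Gillibert (2018). An automaton group with undecidable order and Engel problems. \emph{J. Algebra} 497, 363--392.
\bibitem{KSV} A. Yu. Kitaev, A. H. Shen and M. N. Vyalyi (2002). \emph{Classical and Quantum Computation}. American Mathematical Society.
\bibitem{KGE} M. Kliesch, D. Gross and J. Eisert (2014). Matrix product operators and states: NP-hardness and undecidability. arXiv:1404.4466.
\bibitem{KT} A. N. Kolmogorov and V. M. Tikhomirov (1959). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk} 14(2), 3--86.
\bibitem{MHC} O. Madani, S. Hanks and A. Condon (2003). On the undecidability of probabilistic planning and related stochastic optimization problems. \emph{Artificial Intelligence} 147, 5--34.
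\bibitem{NT} \emph{Near-tight bounds for symmetric rendezvous on the line refute the 4.25 conjecture} (2026). arXiv:2612.11977.
\bibitem{Wa} R. R. Weber (2009a). The optimal strategy for symmetric rendezvous search on $K_3$. arXiv:0906.5447.
\bibitem{Wb} R. R. Weber (2009b). The Anderson--Weber strategy is not optimal for symmetric rendezvous search on $K_4$. arXiv:0912.0670.
\end{thebibliography}

\end{document}
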